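# On the Power of Minimum Distance in Probabilistic Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $d$ random defectives among $N$ items from $t\le N$ non-adaptive tests. Inan, Kairouz, Wootters and Özgür used the algebra of Reed–Solomon codes to show that the Kautz–Singleton construction needs only $O(d\log N)$ tests when $d=\Omega(\log^2N)$. The best argument based on minimum and average distance gives $O(d\log^2N/\log d)$. We determine how far distance alone can go. Consider any matrix of constant column weight in which two columns overlap in at most a fraction $\mu$ of their tests and each column has average overlap at most $c/d$, for a small constant $c$. We prove that a linear program recovers the defective set with probability at least $1-1/t$ if $\mu\le c/\ln t$, and that the cover decoder does so if $\mu\le c/\sqrt{\ln N\ln t}$. Neither bound on $\mu$ can be raised by more than a constant factor. For the second we construct matching examples whenever $\ln^2N\le d\le N^{1/4}$. In this range, and over alphabets of size $\Theta(d)$, distance therefore guarantees recovery with the order-optimal $\Theta(d\log N)$ tests under linear programming, but with $\Theta(d\log^{3/2}N/\sqrt{\log d})$ tests and no fewer under the cover decoder. We also show that this gap disappears for linear codes.

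## I. Introduction

In group testing, $d$ out of $N$ items are defective, and a test on a pool of items reports whether the pool contains a defective. The aim is to find the defectives with few tests. The problem originates in Dorfman's work on blood screening [1], and its theory and applications are surveyed in [2].

### A. Non-adaptive probabilistic group testing

A non-adaptive design is a binary matrix with a row for each of $t$ tests and a column for each item. In the probabilistic setting the defective set is uniformly random and a vanishing error probability is allowed. The optimal number of tests is then $\Theta(d\log N)$ when $d\le N^{1-\Omega(1)}$ [2].

Deterministic designs usually follow Kautz and Singleton [3] and take their columns from an error-correcting code. Large minimum distance means that any two columns share only a small fraction $\mu$ of their tests. Mazumdar [4] showed that, under a condition on the average distance, $\mu\le c/\log N$ suffices for the probabilistic problem. This leads to $O(d\log^2N/\log d)$ tests.

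Inan, Kairouz, Wootters and Özgür [5] obtained $O(d\log N)$ tests for Reed–Solomon codes when $d=\Omega(\log^2N)$. Their matrices have $\mu=\Theta(1/\log d)$, which is outside Mazumdar's range when $d=N^{o(1)}$. Their proof sets distance aside and studies the roots of random polynomials.

### B. Our contributions

We ask how far the theorem of [5] extends beyond Reed–Solomon codes. Does it hold for every code with comparable distance? We give the answer, up to constant factors, under Mazumdar's hypothesis on the average distance.

1. **It does if one decodes by linear programming.** The condition $\mu\le c/\ln t$ suffices, also in the presence of noise (Theorem 1). No decoder can improve the order of this condition.
2. **It does not for the cover decoder used in [5].** Here $\mu\le c/\sqrt{\ln N\ln t}$ suffices (Theorem 2), which improves on [4]. For $\ln^2N\le d\le N^{1/4}$ we construct codes on which the cover decoder fails although $\mu$ is only a constant factor larger (Theorem 3).
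3. **It does for all linear codes**, with the cover decoder and noiseless tests. For an alphabet of size $q\ge4d$ it is enough that $\mu\le c/\log q$, with no lower bound on $d$ (Theorem 4).

The requirement $\mu\le c/\log N$ in [4] comes from a union bound over $N$ items, with a tail bound $e^{-\Omega(1/\mu)}$ for each. To get past it, we show that a code with large distance splits into a few clusters whose means hardly move on passing to a subset. Overlaps between columns can then be compared with overlaps that involve cluster means. The means have small norm, so they are much easier to control.

### C. Outline

Section II fixes the model. Section III treats linear programming and Section IV treats the cover decoder. Section V discusses related work, and Section VI lists open problems. The proofs are in the appendix.

## II. System Model and Basic Definitions

Let $M$ be a $t\times N$ binary matrix whose columns all have weight $w$. We identify the column $M_j$ with its support in $[t]=\{1,\dots,t\}$. The defective set $S$ is uniform among the $d$-subsets of $[N]$, and the outcome is
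$$Y=\Big(\bigvee_{j\in S}M_j\Big)\oplus\xi .$$
The noise $\xi$ has independent Bernoulli($p$) entries for a fixed $p\in[0,1/2)$, and $p=0$ is the noiseless case. The error probability of an estimate $\hat S$ is $P_e=\Pr(\hat S\ne S)$.

We call $\xi$ *$\eta$-bounded* if it flips fewer than $(1/2-\eta)w$ tests of every column. For $\eta<1/2-p$, Hoeffding's inequality shows that this fails with probability at most $Ne^{-2w(1/2-p-\eta)^2}$.

### A. Decoders

The *cover decoder* returns the items all of whose tests are positive. The *majority decoder* returns the items with more than $w/2$ positive tests. The *LP decoder*, a variant of the relaxation of Malioutov and Malyutov [6], returns the support of a solution to
$$\min_{z\in\mathbb R^N,\ z\ge0}\ \ \frac w2\sum_j z_j+\sum_{a:\,Y_a=1}\max\{0,\,1-(Mz)_a\}.\tag{1}$$
It runs in time $\mathrm{poly}(t,N)$ and needs neither $d$ nor $p$.

### B. Distances and the Kautz–Singleton construction

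Define the maximum and average overlaps
$$\mu(M)=\max_{i\ne j}\frac{|M_i\cap M_j|}{w},\qquad \rho(M)=\max_i\frac1N\sum_{j=1}^N\frac{|M_i\cap M_j|}{w}.$$
The columns have minimum distance $2w(1-\mu)$, and average distance $2w(1-\rho)$ in the sense of [4].

Given a $q$-ary code of length $n$ with $N$ codewords, the Kautz–Singleton construction has one test for each coordinate and symbol. That test contains the codewords carrying the symbol in the coordinate. Thus $t=nq$, $w=n$, and $1-\mu$ is the relative distance of the code.

We call the code *balanced* if no test contains more than $4N/q$ items, which implies $\rho\le4/q$. A linear code with no identically zero coordinate is balanced and has $\rho=1/q$.

## III. Optimality from Distance Alone

Our first result assumes nothing about the columns beyond their weight and their two overlaps.

**Theorem 1.** *For every $\eta\in(0,1/2)$ there is $c>0$ with the following property. Suppose that $t\le N$, $\rho(M)\le c/d$ and $\mu(M)\le c/\ln t$. Then, with probability at least $1-1/t$ over $S$, the indicator vector of $S$ is the unique solution of (1) for every $\eta$-bounded noise vector.*

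The proof is in Appendix B. Taking $\eta=(1/2-p)/2$ gives the following.

**Corollary 1.** *For every $p\in[0,1/2)$ there is a constant $B$ such that every balanced code with $q\ge Bd$, $n\ge B\ln N$, $nq\le N$ and relative distance at least $1-1/(B\ln(nq))$ has $P_e\le2/(nq)$ under the LP decoder.*

When $(\log N)^{\Omega(1)}\le d\le N^{1-\Omega(1)}$, these conditions can be met with $q=O(d)$ and $n=O(\log N)$, so that $t=O(d\log N)$. Indeed $\ln(nq)=O(\ln q)$ in this case, and at the required distance the Gilbert–Varshamov rate is $\Theta(1/\log q)$. Any balanced code whose rate is of this order, and which meets the conditions, is therefore order-optimal. It need not be linear or algebraic.

The order $1/\ln t$ is the best possible for any decoder. Fix $c\in(0,1]$, let $q\to\infty$ through prime powers, and put $d=\lfloor cq\rfloor$. Take a Reed–Solomon code of dimension $2\le k\le q/\log_2q$ and length $n=\lfloor\frac c4k\log_2q\rfloor$. It has $\rho\le c/d$ and $\mu<k/n=O(1/\log t)$. However, $t\le\frac c4q\log_2N$ while $\log_2\binom Nd\ge\frac d2\log_2N$. Every decoder therefore succeeds with probability at most $2^t/\binom Nd\to0$.

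## IV. The Cover Decoder

For the cover decoder, the critical overlap is the geometric mean of $1/\ln N$ and $1/\ln t$.

**Theorem 2.** *For every $\eta\in(0,1/2)$ there is $c>0$ with the following property. Suppose that $t\le N$, $\rho(M)\le c/d$ and $\mu(M)\le c/\sqrt{\ln N\ln t}$. Then, with probability at least $1-1/t$,*
$$\Big|M_i\cap\bigcup_{j\in S\setminus\{i\}}M_j\Big|\le\eta w\qquad\text{for all } i\in[N].$$
*On this event the cover decoder is correct without noise, and the majority decoder is correct for every $\eta$-bounded noise vector.*

The proof is in Appendix C. The next theorem gives the matching example.

**Theorem 3.** *Fix an integer $B\ge1$, and let $N\to\infty$ with $\ln^2N\le d\le N^{1/4}$. There are balanced codes with $N$ codewords, alphabet size $q=Bd$, length $n\le\ln^2N$ and*
$$\mu=O_B\big(1/\sqrt{\ln N\ln d}\big)$$
*for which the noiseless cover decoder has $P_e\to1$.*

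The proof is in Appendix D. These codes have $\ln t=\Theta(\ln d)$, so Theorem 2 is tight. When $d=N^{o(1)}$ and $B$ is large they also satisfy Theorem 1, so the LP decoder succeeds on them.

Theorem 3 limits what distance can guarantee. Over an alphabet of size $Bd$, a guarantee for the cover decoder that assumes only balance and relative distance must require $\mu=O(1/\sqrt{\log N\log d})$. The Singleton bound says that $\mu n\ge\log_qN-1$. Every code meeting the requirement therefore uses
$$t=\Omega\big(d\log^{3/2}N/\sqrt{\log d}\big)$$
tests. Reed–Solomon codes meet the hypotheses of Theorem 2 with this many.

Linearity removes the obstruction.

**Theorem 4.** *Let $0<\mu<1$ and $q\ge4d$. For every linear $[n,k]_q$ code of relative distance at least $1-\mu$, with $N=q^k$, the noiseless cover decoder has $P_e\le N2^{-k/(2\mu)}$. In particular, $P_e\le N^{-\gamma}$ if $\gamma>0$ and $\mu\le1/(2(1+\gamma)\log_2q)$.*

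The proof is in Appendix E. For Reed–Solomon codes one may take $n=\lceil2(1+\gamma)\log_2N\rceil$ provided $n\le q$. This extends the order-optimality proved in [5] to $d=\Omega(\log N)$. The explicit linear codes of Porat and Rothschild [7] give $t=O(d\log N)$ with no lower bound on $d$, for $N$ a power of the alphabet size.

| Reference | Codes | Decoder | Order of admissible $\mu$ | Order of $t$ |
|---|---|---|---|---|
| [4] | all balanced | cover | $1/\log N$ | $d\log^2N/\log d$ |
| [5], [8] | Reed–Solomon | cover | $1/\log d$ | $d\log N$ |
| Theorems 2, 3 | all balanced | cover | $1/\sqrt{\log N\log d}$ (tight) | $d\log^{3/2}N/\sqrt{\log d}$ |
| Theorem 4 | all linear | cover | $1/\log d$ (tight) | $d\log N$ |
| Theorem 1 | all balanced | LP | $1/\log d$ (tight) | $d\log N$ |

*Table I. Noiseless guarantees for $\ln^2N\le d\le N^{1/4}$, $n\le d^{O(1)}$, and $q$ a large constant multiple of $d$. The last column is the least number of tests at which the guarantee applies.*

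## V. Related Work

The closest result for general codes is Mazumdar's [4], which uses the same two parameters as Theorems 1 and 2. Lemma 1(a) below, followed by a union bound, is essentially his argument. Barg and Mazumdar [9] bound the false-positive probability of a random item using the dual distance, a hypothesis we do not make.

For Reed–Solomon codes with $d=\Omega(\log^2N)$, Tran and Scarlett [8] refined the root counting of [5] and reduced the number of tests to $(1/\ln2+o(1))\,d\log_2N$. Inan and Özgür [10] combined the approach of [5] with sublinear-time decoding. Our results apply to far more codes, but they improve neither that constant nor that decoding time.

Several of our tools have precedents. The extraction of clusters in Lemma 2 is a Euclidean analogue of density-restoring partitions [11] and spread approximations [12]. The conditioning on common tests in Lemma 3 is in the spirit of dependent random choice [13]. Certifying a linear program by a dual solution is standard.

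## VI. Conclusion

Minimum and average distance suffice to prove order-optimality in probabilistic group testing, provided that $d$ is at least polylogarithmic and at most $N^{1-\Omega(1)}$, and that one decodes by linear programming. With the cover decoder, in the range of Theorem 3, they lose a factor of order exactly $\sqrt{\log N/\log d}$, which linearity recovers.

We leave two questions open. The first is whether $\ln t$ can be replaced by $\ln d$ in Theorem 1 when $d\to\infty$ more slowly than every power of $\log N$. The second concerns the codes of Theorem 3, which are longer than the Singleton bound requires by a factor of order $\log d$. We do not know whether this factor can be removed.

## Appendix

### A. Tools for Theorems 1 and 2

Set
$$\epsilon=\eta/100,\qquad\delta=\epsilon^2/16,\qquad c=\delta^2,\qquad\tau=\delta/\ln t.$$
In *Case 1* (Theorem 1) put $\mu=c/\ln t$. In *Case 2* (Theorem 2) put $\mu=c/\sqrt{\ln N\ln t}$. In both cases $\mu(M)\le\mu\le c/\ln t$.

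Cauchy–Schwarz applied to the row weights gives $\rho(M)\ge w/t$. Hence $d\le ct$ and $t\ge1/c$. The columns are distinct, so $\ln N\le t$ and $1/\mu\le t^2$.

For vectors in $\mathbb R^t$ write $\langle x,y\rangle=\frac1w\sum_ax(a)y(a)$, $\|x\|^2=\langle x,x\rangle$ and $\|x\|_1=\frac1w\sum_a|x(a)|$. Products and inequalities of vectors are entrywise. For a family $(y_j)$ and a nonempty set $E$ of items, $y_E$ denotes the mean of the $y_j$ over $j\in E$.

A test is *light* if it contains at most $\delta N/d$ items. Let $x_j$ be the indicator vector of the light tests of $M_j$. Since $\rho(M)\le\delta^2/d$, Markov's inequality gives $1-\delta\le\|x_j\|_1\le1$. By definition,
$$\frac dN\sum_jx_j\le\delta.\tag{2}$$
If $y_j\le x_j$ are binary vectors and $|E|\ge t^2$, then
$$\langle x_i,y_E\rangle\le\mu+\frac1{|E|}\le2\mu\quad\text{for all }i,\qquad\text{and so}\qquad\|y_E\|^2\le2\mu.\tag{3}$$

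To *flatten* $(y_j)_{j\in E}$ is to delete from each of these vectors the tests where $y_E>\tau$. The new mean is at most $\tau$. By (3), each vector loses at most $2\mu/\tau\le2\delta$ in $\|\cdot\|_1$.

Hoeffding's comparison of sampling without and with replacement [14, Theorem 4] gives, for every $f:[N]\to\mathbb R$,
$$\mathbb E\exp\Big(\sum_{j\in S}f(j)\Big)\le\Big(\frac1N\sum_je^{f(j)}\Big)^d.\tag{4}$$

**Lemma 1.** *If $0\le f\le\sigma$ and $\frac dN\sum_jf(j)\le\delta$, then $\Pr\big(\sum_{j\in S}f(j)>\epsilon\big)\le e^{-\epsilon/(2\sigma)}$. In particular:*

*(a) For each $i$, we have $\sum_{j\in S\setminus\{i\}}\langle x_i,x_j\rangle\le\epsilon$ except with probability $t^{-20}$. The inequality holds for all $i\in S$ except with probability $t^{-19}$.*

*(b) If $\pi_j\in[0,\tau]^t$ and $\sum_j\pi_j\le\sum_jx_j$, then $\sum_{j\in S}\pi_j\le\epsilon$ except with probability $t^{-19}$.*

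*Proof.* Apply (4) to $f/\sigma$ and use $e^s\le1+2s$ on $[0,1]$. Markov's inequality gives the bound $e^{-(\epsilon-2\delta)/\sigma}$.

For (a), take $\sigma=\mu$ and use (2). Conditioning on $i\in S$ makes the sum stochastically smaller, so the probability that some $i\in S$ fails is at most $dt^{-20}$. For (b), take $\sigma=\tau$ and a union bound over the tests. ∎

If $N\le t^{16}$, then (a) holds for all items at once except with probability $t^{-4}$, and both theorems will follow from this. For the rest of this subsection assume $N>t^{16}$.

Let $h\ge8\ln t$, and let $y_j\le x_j$ be binary. A set $\mathcal C$ of items is an *$h$-regular cluster* for $(y_j)$ if $|\mathcal C|\ge e^{h/2}$ and
$$\|y_E-y_{\mathcal C}\|^2\le\frac{8\mu z}{h}\qquad\text{whenever }1\le z\le\frac h4,\ \ E\subseteq\mathcal C,\ \ |E|\ge e^{-z}|\mathcal C|.\tag{5}$$
Every such $E$ has at least $t^2$ elements. Regularity is preserved by flattening and by decreasing $h$.

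**Lemma 2.** *Every set $X$ of at least $e^h$ items contains an $h$-regular cluster.*

*Proof.* Put $\gamma=4\mu/h$. Among the subsets $E\subseteq X$ with at least $t^2$ elements, let $\mathcal C$ maximize $\|y_E\|^2+\gamma\ln|E|$. Comparison with $X$, together with (3), gives $2\mu+\gamma\ln|\mathcal C|\ge4\mu$. Hence $|\mathcal C|\ge e^{h/2}$.

Let $E\subseteq\mathcal C$ have exactly $\lceil e^{-z}|\mathcal C|\rceil=\alpha|\mathcal C|$ elements. Then $\alpha\le1/2$, and both $E$ and $F=\mathcal C\setminus E$ have at least $t^2$ elements. Since $y_{\mathcal C}=\alpha y_E+(1-\alpha)y_F$, maximality gives
$$\begin{aligned}\alpha\|y_E-y_{\mathcal C}\|^2&\le\alpha\|y_E\|^2+(1-\alpha)\|y_F\|^2-\|y_{\mathcal C}\|^2\\&\le\gamma\Big(\alpha\ln\frac1\alpha+(1-\alpha)\ln\frac1{1-\alpha}\Big)\le\gamma\alpha(z+1).\end{aligned}$$
This proves (5) for $E$. The mean of a larger set is an average of means of sets of this size, so convexity completes the proof. ∎

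Apply Lemma 2 repeatedly with $h=\frac12\ln N$. This gives disjoint regular clusters for $(y_j)$ whose union $J$ misses fewer than $\sqrt N$ items. We call such a collection a *regular partition*. Write $u_j$ for the mean of the cluster containing $j$, and set $u_j=0$ for $j\notin J$. Then
$$\sum_ju_j\le\sum_jx_j,\qquad\Pr(S\not\subseteq J)\le d/\sqrt N\le t^{-7}.\tag{6}$$

The next lemma is the main step.

**Lemma 3.** *Fix a regular partition for $(y_j)$. Let $8\ln t\le h\le\frac12\ln N$, and let $\mathcal C$ be an $h$-regular cluster for binary vectors $x_i'\le x_i$, with mean $v$. Put*
$$b(i,j)=\langle x_i',u_j\rangle+\langle v,y_j\rangle\ \text{ in Case 1},\qquad b(i,j)=\langle v,u_j\rangle\ \text{ in Case 2}.$$
*There is an item $i\in\mathcal C$ such that, except with probability $e^{-4h}$,*
$$\sum_{j\in(S\cap J)\setminus\{i\}}\langle x_i',y_j\rangle\le\epsilon+16\sum_{j\in S\cap J}b(i,j).\tag{7}$$

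*Proof.* Write $\kappa(i,j)=\langle x_i',y_j\rangle$. Let $g=\kappa$ if $i\ne j$ and $\kappa\ge16b$, and let $g=0$ otherwise. Then $g\le\mu$, and $\kappa\le g+16b$ for $i\ne j$. It suffices to bound $\sum_{j\in S\cap J}g(i,j)$ by $\epsilon$.

Fix a cluster $\mathcal D$ of the partition, with mean $u$, and let $(i,j)$ be uniform on $\mathcal C\times\mathcal D$. Put $\theta_0=320c/h$, and consider $\theta=r\theta_0\le\mu$ for an integer $r\ge1$. We claim that
$$\mathbb E\big[g\,\mathbf 1\{\theta\le g<2\theta\}\big]\le2^{-r}\big(\langle v,u\rangle+t^{-6}\big).\tag{8}$$

Every pair counted on the left has $b<\theta/8$. In Case 1 it therefore lies in $R\times R'$, where
$$R=\{i\in\mathcal C:\langle x_i',u\rangle\le\theta/8\},\qquad R'=\{j\in\mathcal D:\langle v,y_j\rangle\le\theta/8\}.$$
In Case 2 we may assume $\langle v,u\rangle\le\theta/8$, and we take $R=\mathcal C$ and $R'=\mathcal D$.

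Let $m_l=\mathbb E[\kappa^l\mathbf 1_{R\times R'}]$. For $T\in[t]^l$, let $R_T\subseteq R$ and $R'_T\subseteq R'$ consist of the items whose vectors $x_i'$, respectively $y_j$, contain every test in $T$. Let $v_T$ and $u_T$ be the means of these vectors, and put $\phi_T=|R_T||R'_T|/(|\mathcal C||\mathcal D|)$. Expanding $\kappa^l$ gives
$$m_l=w^{-l}\sum_T\phi_T,\qquad m_{l+1}=w^{-l}\sum_{T:\,\phi_T>0}\phi_T\langle v_T,u_T\rangle.$$

Suppose that $1\le l\le r$ and $\phi_T\ge t^{-10l}$. Since $r\le\mu/\theta_0\le h/(320\ln t)$, we may apply (5) to both clusters with $z=10l\ln t$. Thus $\|v_T-v\|^2$ and $\|u_T-u\|^2$ are at most $80l\mu\ln t/h$. In Case 1,
$$\langle v_T,u_T\rangle\le\langle v_T-v,u_T-u\rangle+\langle v_T,u\rangle+\langle v,u_T\rangle\le\frac{80lc}{h}+\frac\theta4\le\frac\theta2.$$
In Case 2, using (3) and $\mu\sqrt{h\ln t}\le c$,
$$\langle v_T,u_T\rangle=\langle v,u\rangle+\langle v_T-v,u_T\rangle+\langle v,u_T-u\rangle\le\frac\theta8+\frac{\sqrt{640l}\,c}{h}\le\frac\theta2.$$

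The tuples with $\phi_T<t^{-10l}$ contribute at most $t^{-9l}$ to $m_{l+1}$. Hence $m_{l+1}\le\frac\theta2m_l+t^{-9l}$ for $1\le l\le r$. We have $m_1\le\langle v,u\rangle$ and $2/\theta\le h/c\le t^2$, so
$$m_{r+1}\le\Big(\frac\theta2\Big)^r\Big(\langle v,u\rangle+\sum_{l\ge1}t^{-7l}\Big).$$
The left side of (8) is at most $m_{r+1}/\theta^r$, which proves the claim.

Now put $\lambda=1/(4\theta_0)$. The values $g<\theta_0$ contribute at most $e^{1/4}\langle v,u\rangle$ to $\mathbb E[ge^{\lambda g}]$. Using (8) for the other values,
$$\mathbb E[e^{\lambda g}-1]\le\lambda\,\mathbb E[ge^{\lambda g}]\le\lambda\Big(e^{1/4}+\sum_{r\ge1}2^{-r}e^{r/2}\Big)\big(\langle v,u\rangle+t^{-6}\big)\le7\lambda\big(\langle v,u\rangle+t^{-6}\big).$$
Multiply by $d|\mathcal D|/N$, sum over $\mathcal D$, and use (2) and $dt^{-6}\le\delta$. By averaging, some $i\in\mathcal C$ satisfies
$$\frac dN\sum_{j\in J}\big(e^{\lambda g(i,j)}-1\big)\le14\lambda\delta.$$
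For this $i$, (4) gives
$$\Pr\Big(\sum_{j\in S\cap J}g(i,j)>\epsilon\Big)\le e^{-\lambda(\epsilon-14\delta)}\le e^{-h\epsilon/(2560c)}\le e^{-4h}.\qquad∎$$

**Peeling.** Lemma 3 produces one item, so we iterate it while keeping the regular partition fixed. Start with $X=[N]$. While $|X|>t^{16}$, do the following.

1. Put $h=\frac12\ln|X|$ and choose an $h$-regular cluster $\mathcal C\subseteq X$ for $(x_i)$.
2. In Case 1, flatten it to obtain $(x_i')_{i\in\mathcal C}$. In Case 2, put $x_i'=x_i$.
3. Take the item $i$ given by Lemma 3, record $x_i'$ and $v_i=v$, and remove $i$ from $X$.

The removed items are called *peeled*. The recorded vectors do not depend on $S$. They satisfy $\|x_i-x_i'\|_1\le2\delta$, $\|v_i\|_1\le1$ and $\|v_i\|^2\le2\mu$, and in Case 1 also $v_i\le\tau$.

Let $\mathcal G$ be the event that

- $S\subseteq J$;
- (7) holds for every peeled item $i$, with $v=v_i$;
- the inequality in Lemma 1(a) holds for every item that is unpeeled or defective.

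By (6) and Lemmas 1 and 3,
$$\Pr(\mathcal G^c)\le t^{-7}+\sum_{s>t^{16}}s^{-2}+t^{-4}+t^{-19}\le t^{-3}.\tag{9}$$

### B. Proof of Theorem 1

We will show that, with probability at least $1-1/t$, there are sets $P_j\subseteq M_j$ for $j\in S$ such that

- **(P1)** $|P_j|\ge(1-\eta)w$, and $P_j$ meets no other defective column;
- **(P2)** every non-defective column has at most $\eta w$ tests in $\bigcup_{j\in S}P_j$.

We first check that this is enough. Let the noise be $\eta$-bounded, and let $Q_j$ be the set of positive tests in $P_j$. Then $|Q_j|>w/2$. Set $\omega_a=w/(2|Q_j|)\in(0,1)$ for $a\in Q_j$. Set $\omega_a=1$ on the positive tests that contain no defective, and $\omega_a=0$ elsewhere. The total weight $\omega(M_i)$ equals $w/2$ for $i\in S$, and by (P2) it is less than $w/2$ for $i\notin S$.

Since $\max\{0,1-s\}\ge\omega_a(1-s)$, the objective in (1) is at least
$$\sum_a\omega_a+\sum_iz_i\Big(\frac w2-\omega(M_i)\Big)\ge\sum_a\omega_a.$$
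The indicator vector of $S$ attains this value. Any other minimizer must vanish outside $S$ and satisfy $(Mz)_a=1$ on each $Q_j$. By (P1), this forces $z_j=1$ for $j\in S$.

If $N\le t^{16}$, let $P_j$ consist of the light tests of $M_j$ that lie in no other defective column. Lemma 1(a) gives (P1) and (P2). From now on assume $N>t^{16}$.

To control the term $\langle v,y_j\rangle$ in Lemma 3, we delete from each column the tests that can be predicted from a short random sample of rows.

**Lemma 4.** *There are binary vectors $y_j\le x_j$ and vectors $\pi_j\in[0,\tau]^t$ with $\sum_j\pi_j\le\sum_jx_j$ such that:*

*(a) $\|x_j-y_j\|_1\le5\epsilon$ for all but at most $Nt^{-5}$ items;*

*(b) for each fixed $v\in[0,\tau]^t$, except with probability $N^{-2}$,*
$$\sum_{j\in S}\langle v,y_j\rangle\le\epsilon+4\sum_{j\in S}\langle v,\pi_j\rangle.$$

*Proof.* Put $k=\lfloor\ln N/(2\ln t)\rfloor\ge\ln N/(4\ln t)$ and $s=\lceil\epsilon kt/w\rceil$. Draw tests $a_1,\dots,a_s$ independently and uniformly. For $l\in[s]$, let $E_l(j)$ be the class of items $j'$ for which $x_{j'}$ agrees with $x_j$ at $a_1,\dots,a_{l-1}$. Let $\chi_{jl}$ be the indicator vector of the tests where the class mean $x_{E_l(j)}$ is at most $\tau$.

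Averaging over the sample and over a uniform $l\in[s]$, define
$$\hat x_j=\mathbb E[\chi_{jl}\,x_j],\qquad\pi_j=\mathbb E[\chi_{jl}\,x_{E_l(j)}],\qquad y_j=\mathbf 1\{\hat x_j\ge1/2\}.$$
Then $y_j\le x_j$, $y_j\le2\hat x_j$ and $x_j-y_j\le2(x_j-\hat x_j)$. Also $\pi_j\le\tau$, and $\sum_j\pi_j\le\sum_jx_j$ because the classes partition $[N]$.

(a) If $|E_l(j)|\ge t^2$, then multiplication by $\chi_{jl}$ flattens the class and costs at most $2\delta$. The classes shrink as $l$ grows, so
$$\|x_j-\hat x_j\|_1\le2\delta+\Pr\big(|E_s(j)|<t^2\big).$$
On average $x_j$ contains at most $(s-1)w/t\le\epsilon k$ of the tests $a_1,\dots,a_{s-1}$. It therefore contains more than $k$ of them with probability at most $\epsilon$.

For any sample, the items containing at most $k$ of these tests form at most $2t^k\le2\sqrt N$ classes. So at most $2t^2\sqrt N$ of them lie in classes smaller than $t^2$. Hence at most $2t^2\sqrt N/\epsilon\le Nt^{-5}$ items are in this situation with probability more than $\epsilon$. Every other item has $\|x_j-y_j\|_1\le4\delta+4\epsilon\le5\epsilon$.

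(b) Fix the sample, let $j$ be uniform on $[N]$, and put
$$F(j)=\sum_{l=1}^s\frac{v(a_l)}{\tau}\,\chi_{jl}(a_l)\big(x_j(a_l)-2x_{E_l(j)}(a_l)\big).$$
Given $x_j(a_1),\dots,x_j(a_{l-1})$, the coefficient $\zeta=v(a_l)\chi_{jl}(a_l)/\tau\in[0,1]$ is determined, and $x_j(a_l)$ is Bernoulli with mean $\beta=x_{E_l(j)}(a_l)$. The exponential of the $l$-th term thus has conditional expectation at most $(1+2\zeta\beta)e^{-2\zeta\beta}\le1$. It follows that $\frac1N\sum_je^{F(j)}\le1$.

Now average over the sample. Since $a_l$ is independent of $E_l(j)$, the average of $F(j)$ is
$$\frac{sw}{t\tau}\langle v,\hat x_j-2\pi_j\rangle\ge\lambda\langle v,y_j-4\pi_j\rangle,\qquad\text{where }\ \lambda=\frac{sw}{2t\tau}\ge\frac{\epsilon\ln N}{8\delta}=\frac{2\ln N}{\epsilon}.$$
Jensen's inequality gives $\frac1N\sum_je^{\lambda\langle v,y_j-4\pi_j\rangle}\le1$. By (4), the inequality in (b) fails with probability at most $e^{-\lambda\epsilon}\le N^{-2}$. ∎

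Take a regular partition for the vectors $y_j$ of Lemma 4, and flatten each cluster. This gives vectors $y_j'$ with cluster means $u_j\le\tau$. Peel in Case 1 with respect to $(y_j')$.

By (9), Lemma 1(b) and Lemma 4, the following hold together except with probability $t^{-3}+2t^{-19}+t^{-4}+1/N\le1/t$:

- the event $\mathcal G$ occurs;
- $\sum_{j\in S}u_j\le\epsilon$ and $\sum_{j\in S}\pi_j\le\epsilon$;
- every defective item satisfies the bound in Lemma 4(a);
- every recorded $v_i$ satisfies the bound in Lemma 4(b).

For $j\in S$, let $P_j$ consist of the tests of $y_j'$ that lie in no other defective column. Then
$$|P_j|/w\ge1-\delta-5\epsilon-2\delta-\epsilon\ge1-\eta,$$
which is (P1).

An unpeeled non-defective item has at most $\epsilon w$ tests in $\bigcup_jP_j$. For a peeled non-defective item $i$, (7) gives
$$\sum_{j\in S}\langle x_i',y_j'\rangle\le\epsilon+16\Big(\sum_{j\in S}\langle x_i',u_j\rangle+\sum_{j\in S}\langle v_i,y_j\rangle\Big)\le\epsilon+16(\epsilon+5\epsilon)=97\epsilon.$$
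All tests in $\bigcup_jP_j$ are light, and $\|x_i-x_i'\|_1\le2\delta$. So $M_i$ contains at most $(97\epsilon+2\delta)w\le\eta w$ of them, which is (P2). ∎

### C. Proof of Theorem 2

Each column has at most $\delta w$ tests that are not light. It therefore suffices to show that $\sum_{j\in S\setminus\{i\}}\langle x_i,x_j\rangle\le49\epsilon$ for all $i$. For $N\le t^{16}$ this follows from Lemma 1(a).

Otherwise, take a regular partition for $y_j=x_j$ and peel in Case 2. On the event $\mathcal G$, it remains to show that $\sum_{j\in S}\langle v_i,u_j\rangle\le3\epsilon$ for every peeled $i$.

Let $H_j$ be the indicator vector of the tests where $u_j>\tau$. Put $\beta_{ij}=\langle v_i,H_ju_j\rangle$ and $\sigma=\delta/\ln N$. By (2), (6) and Lemma 1, except with probability $t^{-19}+1/N$ we have
$$\sum_{j\in S}\min\{u_j,\tau\}\le\epsilon\qquad\text{and}\qquad\sum_{j\in S}\min\{\beta_{ij},\sigma\}\le\epsilon\ \text{ for all peeled }i.$$

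The first inequality gives $\sum_{j\in S}\langle v_i,u_j\rangle\le\epsilon+\sum_{j\in S}\beta_{ij}$. It also gives $\sum_{j\in S}H_j\le\epsilon/\tau$. By Cauchy–Schwarz and (3),
$$\sum_{j\in S}\beta_{ij}^2\le\sum_{j\in S}\|u_j\|^2\|H_jv_i\|^2\le\frac{4\mu^2\epsilon}{\tau}=\frac{4\epsilon\delta^3}{\ln N}\le\epsilon\sigma.$$
Since $\beta\le\min\{\beta,\sigma\}+\beta^2/\sigma$ for $\beta\ge0$, we obtain $\sum_{j\in S}\beta_{ij}\le2\epsilon$, as required. The total failure probability is at most $t^{-3}+t^{-19}+1/N\le1/t$. ∎

### D. Proof of Theorem 3

Almost every codeword will contain one *core*, a set of tests that it shares with many other codewords. The remaining codewords are *decoys*, which take a few tests from each of many cores. Two decoys rarely take the same tests, so their overlap is small. Yet a decoy is covered as soon as each of its cores belongs to a defective item.

**Construction.** Put $L=\ln N$ and
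$$k=\frac L{\ln d},\quad h=\lceil\sqrt k\,\rceil,\quad K=\Big\lfloor\frac L{4h\ln(8B)}\Big\rfloor,\quad s=Kh,\quad m=\Big\lfloor\frac qs\Big\rfloor,\quad b=\lceil L\rceil,\quad n=Kb.$$
For large $N$ we have $K=\Theta_B(\sqrt{\ln N\ln d})$, $s\le L/8$, $n\le L^2\le q$ and $m\ge q/(2s)\ge4BL$.

Split the coordinates into $K$ blocks of length $b$. Fix disjoint sets of symbols $G_1,\dots,G_h$, each of size $m$. A core is a block together with a symbol from some $G_l$, and it stands for the corresponding $b$ tests. The cores fall into $s$ groups of size $m$, indexed by the block and by $l$. Their total number is between $q/2$ and $q$.

Generate the codewords independently, as follows.

- Each of $N-\lfloor\sqrt N\rfloor$ *ordinary* codewords picks a uniform core and writes its symbol throughout its block. Its other coordinates are independent and uniform on $[q]$.
- Each of $\lfloor\sqrt N\rfloor$ *decoys* picks a uniform core from every group, independently. This gives it $h$ symbols for each block. Each coordinate independently receives a uniform one of the $h$ symbols of its block.

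**Balance.** An ordinary codeword lies in a given test with probability at most $3/q$, and there are $o(N/q)$ decoys. By the Chernoff bound and a union bound over the tests, the code is balanced with probability $1-o(1)$.

**Distance.** A sum of independent Bernoulli variables with mean at most $\nu$ is at least $r$ with probability at most $(e\nu/r)^r$.

Outside the block of its core, an ordinary codeword agrees with any other given codeword in at most $n/q\le1$ coordinates on average. The two therefore agree in more than $2b$ coordinates with probability at most $(e/b)^b\le N^{-3}$.

Two decoys share a binomial number $W$ of cores, with mean $s/m\le L^2/d$. Since $L\le\sqrt d$,
$$\Pr(W\ge8k)\le\Big(\frac{eL\ln d}{8d}\Big)^{8k}\le\Big(\frac{\ln d}{\sqrt d}\Big)^{8k}\le d^{-2k}=N^{-2}.$$
Given cores with $W<8k$, the decoys agree independently in different coordinates, and the mean number of agreements is $Wb/h^2\le8b$. They agree in $64b$ or more coordinates with probability at most $(e/8)^{64b}\le N^{-2}$.

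There are fewer than $N$ pairs of decoys and fewer than $N^2$ other pairs. Hence $\mu\le64/K$ with probability $1-o(1)$.

**Failure of the cover decoder.** By Markov's inequality, all but an $o(1)$ fraction of the sets $S$ contain at least $d/2$ ordinary items. Fix such an $S$, and call a core *occupied* if an ordinary defective item picked it. Each core is occupied with probability at least $1-e^{-1/(2B)}\ge1/(4B)$.

Occupancy indicators of balls in bins are negatively associated, so they obey the Chernoff bound $\Pr(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$ [15]. Thus every group has at least $m/(8B)$ occupied cores, except with probability $se^{-m/(32B)}\le Le^{-L/8}=o(1)$.

Condition on ordinary codewords with this property. There are at least $\sqrt N/2$ non-defective decoys. Each independently picks only occupied cores with probability at least $(8B)^{-s}\ge N^{-1/4}$, and in that case all its tests are positive. So the cover decoder errs with probability $1-o(1)$ over the code and $S$.

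By Markov's inequality, all but an $o(1)$ fraction of the random codes have $P_e=1-o(1)$. Some of them are also balanced and have $\mu\le64/K$. ∎

### E. Proof of Theorem 4

Regard the coordinates of the code as linear forms $\ell_1,\dots,\ell_n$ on the message space $\mathbb F_q^k$. A proper subspace of the dual space annihilates some nonzero message. It therefore contains at most $\mu n$ of these forms, counted with multiplicity.

**Claim 1.** *If $V_1,\dots,V_d$ are proper subspaces of the dual space with $\sum_j\dim V_j<k/(2\mu)$, then some coordinate form lies in none of them.*

*Proof.* While two of the subspaces have dimensions summing to less than $k$, replace them by their sum. This keeps the subspaces proper and does not increase the total dimension. Suppose $g$ subspaces remain. If $g\ge2$, their total dimension is at least $gk/2$, so $g<1/\mu$. If $g=1$, then $g<1/\mu$ as well. Together they contain at most $g\mu n<n$ coordinate forms. ∎

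Fix an item $i$ and condition on $i\notin S$. Subtract its message from those of the defective items, listed in random order. The differences $f_1,\dots,f_d$ are a uniform sample without replacement from $\mathbb F_q^k\setminus\{0\}$. Item $i$ is covered exactly when every coordinate form vanishes on some $f_j$.

Put $r=\lceil k/(2\mu)\rceil$. A sequence $(j_1,\dots,j_r)\in[d]^r$ determines subspaces by the following rule. Start with $V_1=\dots=V_d=\{0\}$. At step $s$, take the first coordinate form outside $V_1\cup\dots\cup V_d$ and replace $V_{j_s}$ by its span with that form. Discard the sequence if no such form exists.

Suppose that $i$ is covered. At each step we can choose $j_s$ so that the selected form vanishes on $f_{j_s}$. Then each $V_j$ annihilates $f_j$ throughout, so it stays proper, and Claim 1 shows that all $r$ steps can be completed. Hence some sequence produces subspaces of total dimension $r$ with $V_j$ annihilating $f_j$ for every $j$.

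For a fixed sequence the subspaces are deterministic. Expose one by one the vectors $f_j$ with $V_j\ne\{0\}$. Each is annihilated by $V_j$ with conditional probability at most
$$\frac{Nq^{-\dim V_j}}{N-d}\le\Big(\frac2q\Big)^{\dim V_j}.$$
Summing over the sequences, item $i$ is covered with probability at most $(2d/q)^r\le2^{-r}$. A union bound over $i$ finishes the proof. ∎
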